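# A Short Proof of Optimal Polynomial Time Graph Finding with Arbitrary Real Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi (2013) showed that a hidden graph with $n$ vertices, at most $m$ edges and arbitrary real weights can be found in randomized polynomial time with $O(m\log n/\log m)$ cross-additive queries. We give a short, self-contained proof, with error probability $O(m^{-c})$ for any fixed $c$.

The main step is an identity about points and lines in a finite plane. It computes $q^2$ sums over disjoint sets of coins, with arbitrary multipliers in $\{0,\dots,q-1\}$, from $2q^2$ ordinary weighings. Random halving then solves coin weighing, and a random partition of the vertices reduces graph finding to coin weighing. Choi's theorem on Fourier coefficients follows as well.

**Keywords:** graph finding, coin weighing, affine plane, Fourier coefficients, query complexity

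## 1. Introduction

**Graph finding.** Let $G$ be a weighted graph with known vertices and unknown edges. A *cross-additive query* specifies disjoint vertex sets $S,T$ and returns the total weight $w(S,T)$ of the edges between them. An *additive query* returns the total weight $Q(S)$ of the edges inside $S$. Since $w(S,T)=Q(S\cup T)-Q(S)-Q(T)$, it suffices to treat cross-additive queries.

For unweighted graphs, Mazzawi (2010) reached the optimal number of queries in polynomial time. For real weights, Choi and Kim (2010) proved under mild conditions that $O(m\log n/\log m)$ queries suffice, and Bshouty and Mazzawi (2011) removed the conditions. Neither proof gives an efficient algorithm. Polynomial time algorithms with this bound were then found for positive or bounded integer weights (Choi, Kim and Oh, 2011), for absolute weights between two positive constants (Kim, 2012), and finally for all real weights (Choi, 2013). We reprove this last result.

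**Problem 1 (Graph finding)** *Input:* query access to a graph on $V=\{1,\dots,n\}$ with at most $m$ edges, each of non-zero real weight. *Output:* every edge, with its weight.

**Theorem 1** *For every fixed $c>0$, a randomized adaptive polynomial time algorithm solves Problem 1 with probability $1-O(m^{-c})$ using $O\big(\frac{m\log n}{\log m}\big)$ cross-additive queries.*

As in Choi's analysis, the error is measured in terms of $m$. Appendix B treats the easy case where $m$ is bounded and only $n$ grows.

**Coin weighing.** A spring scale returns the total weight of any chosen set of coins. Cantor and Mills (1966) and Lindström (1965) gave optimal schemes for counterfeits of equal weight, and Bshouty (2009) gave an optimal efficient scheme when their number is limited. Martinsson (2022) reproved such bounds within a general framework for integer answers. For real weights, the recent algorithm of Erginbas et al. (2026) loses a factor $\log m$ and assumes that weights do not cancel. The only earlier proof of Theorem 2 that we know is Choi's.

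**Problem 2 (Coin weighing)** *Input:* $n$ coins, all of the same known weight except for at most $m$ counterfeits, whose weights are arbitrary other real numbers. *Output:* every counterfeit, with its weight.

**Theorem 2** *For every fixed $c>0$, a randomized adaptive polynomial time algorithm solves Problem 2 with probability $1-O(m^{-c})$ using $O\big(\frac{m\log n}{\log m}\big)$ weighings.*

The proofs of Kim and Choi use Fourier-based search matrices, whose equations mix the weight of one set with the weights of others. The weights must therefore be guessed in sequence, and one wrong guess can spoil later ones. Choi repairs wrong guesses by checking, fixing and rolling back, and bounds the cost through the absorption time of a Markov chain. The step from coins to graphs is deferred to a full version of that paper.

Our Lemma 4 gives each set an exact equation of its own, so nothing has to be guessed or repaired. We also prove the step from coins to graphs in full. The only outside results used are Bertrand's postulate, Markov's inequality and a binomial tail bound.

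**Finding Fourier coefficients of pseudo-Boolean functions.** A function $f:\{0,1\}^n\to\mathbb R$ is *2-bounded* if it is a polynomial of degree at most two. Choi and Kim (2010) reduced the following problem to the first two. Appendix A gives the reduction.

**Problem 3 (Fourier coefficients)** *Input:* evaluation access to a 2-bounded function on $\{0,1\}^n$ with at most $m$ non-zero real Fourier coefficients. *Output:* these coefficients.

**Theorem 3** *For every fixed $c>0$, a randomized adaptive polynomial time algorithm solves Problem 3 with probability $1-O(m^{-c})$ using $O\big(\frac{m\log n}{\log m}\big)$ evaluations.*

Section 2 proves the identity and derives two tests from it. Section 3 proves Theorem 2, and Section 4 proves Theorem 1.

## 2. Preliminaries

We assume $2\le m\le n^2$, since a larger $m$ can be replaced by $n^2$. Logarithms are to base 2, and throughout
$$\lambda=\frac{\log n}{\log m}\ge\frac12,\qquad t=\lceil m^{1/3}\rceil .$$
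We take $c$ to be a positive integer. Implied constants depend only on $c$. Exact arithmetic on the answers and drawing a uniform random integer count as single steps.

After subtracting the known weight, we may assume that authentic coins weigh $0$. We write $w(x)$ for the weight of a coin $x$, and $w(S)=\sum_{x\in S}w(x)$.

### 2.1. Weighing with Multipliers

A weighing counts each coin zero times or once. The next lemma allows much larger multipliers, at two weighings per set, when many disjoint sets are handled together.

**Lemma 4** *Let $q$ be a prime, let $S_1,\dots,S_s$ be disjoint sets of coins, and give each of their coins $x$ a multiplier $a(x)\in\{0,\dots,q-1\}$. Then all the sums*
$$\sum_{x\in S_i}a(x)\,w(x),\qquad i=1,\dots,s,$$
*can be computed from at most $2(s+q^2)$ weighings, in time polynomial in $n$, $s$ and $q$.*

**Proof** By working in $\lceil s/q^2\rceil$ batches, padded with empty sets, it suffices to handle $q^2$ sets with $2q^2$ weighings. Index these sets as $S_p$ by the points $p$ of the plane $\mathbb F_q^2$. Consider the $q^2$ non-vertical lines. Each point lies on exactly one line of each slope $0,\dots,q-1$, and two distinct points share at most one line.

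Assign each coin $x\in S_p$ to the $a(x)$ lines through $p$ of slope less than $a(x)$. For each line $\ell$, weigh the set $C_\ell$ of coins assigned to it.

Fix a point $p$ and add up $w(C_\ell)$ over the lines through $p$. A coin $x\in S_p$ is counted exactly $a(x)$ times. A coin in $S_{p'}$ with $p'\ne p$ is counted at most once, because $p$ and $p'$ share at most one line. Let $D_p$ be the set of coins outside $S_p$ that are counted. Then
$$\sum_{x\in S_p}a(x)\,w(x)=\sum_{\ell\ni p}w(C_\ell)-w(D_p).$$
The set $D_p$ is determined by the assignment, so we can weigh it too. This makes one weighing per line and one per point. ∎

For example, take coins of weight 0 or 1, a prime $q=\Theta(n^{1/3})$, and groups of $\lfloor\log q\rfloor$ coins with multipliers $1,2,4,\dots$. Each sum spells out its group in binary, which gives the classical bound of $O(n/\log n)$ weighings.

Combining overlapping weighings to create multipliers goes back to the schemes of Cantor and Mills and of Lindström. Designs with small pairwise intersections are standard in group testing (Kautz and Singleton, 1964). We have not seen the exact identity of Lemma 4 elsewhere.

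### 2.2. Naming and Testing

Multipliers make two standard devices available. One is the bit test of sparse recovery (see Berinde et al., 2008), here in base $q$. The other is zero testing by a random linear combination (Freivalds, 1977).

**Lemma 5** *Let $q$ be a prime, and let $s$ disjoint sets be given among at most $n$ coins.*

*(a) With $O\big((s+q^2)\lceil\log_q n\rceil\big)$ weighings, one can name at most one coin in each set so that, in every set with exactly one counterfeit, that counterfeit is named.*

*(b) For an integer $r\ge1$, there is a test using $O\big(r(s+q^2)\big)$ weighings that declares some of the sets clean. A set without counterfeits is always declared clean. Any other set is declared clean with probability at most $q^{-r}$.*

**Proof** (a) Label the coins with distinct strings of $\lceil\log_q n\rceil$ digits in base $q$. Weigh each set. Then apply Lemma 4 once for each digit position, taking $a(x)$ to be that digit of the label of $x$. If $x$ is the only counterfeit in $S$, then $w(S)=w(x)\ne0$, and dividing the sums for $S$ by $w(S)$ gives the digits of $x$. So in each set $S$ we name the coin that these quotients spell. If $w(S)=0$, or if they spell no member of $S$, we name nothing.

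(b) Apply Lemma 4 $r$ times with independent uniform multipliers. Declare a set clean if all its $r$ sums vanish. If the set contains a counterfeit $x$, then for any values of the other multipliers, at most one of the $q$ values of $a(x)$ makes its sum vanish. ∎

## 3. Coin Weighing Algorithm

### 3.1. Algorithm Overview and Main Ideas

We halve sets at random until each counterfeit is alone in its set. Lemma 5(a) then names it, and Lemma 5(b) discards sets that have no counterfeit left. Random halving is the tree algorithm of Capetanakis (1979) and Tsybakov and Mikhailov (1978), and Kim and Choi use it too. It needs only a constant number of splits per counterfeit on average, and Lemma 5 brings the amortized cost of a split down to $O(\lambda)$.

For use in Section 4, we bound the cost in terms of the actual number $d\le m$ of counterfeits. The algorithm does not know $d$.

### 3.2. Algorithm Description

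By Bertrand's postulate, there is a prime $q$ with $m^{1/8}\le q\le 2m^{1/8}$. Put $R=\lceil(c+2)\log m\rceil$ and $r=8(c+2)$.

> **procedure** FIND-COINS ($C$: a set of at most $n$ coins)
>
> Set $\mathcal F=\{C\}$ and perform $R$ rounds of the following steps.
>
> 1. *Split.* Replace each set in $\mathcal F$ by two parts, each coin choosing its part by a fresh fair bit.
> 2. *Name.* Apply Lemma 5(a) to $\mathcal F$. Weigh each named coin alone and delete it from its set. If its weight is non-zero, report the coin and its weight.
> 3. *Discard.* Apply Lemma 5(b) to $\mathcal F$ and remove the sets declared clean.

### 3.3. Analysis

Every set that survives a round contains a counterfeit. Hence at most $m$ sets survive, and the running time is polynomial. Every report is correct, because the reported coin was weighed alone.

**Error bound.**

**Lemma 6** *If there are at most $m$ counterfeits, FIND-COINS reports all of them with probability $1-O(m^{-c})$.*

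**Proof** Imagine that each coin draws its $R$ bits in advance. The probability that some two counterfeits draw the same string is at most $m^22^{-R}\le m^{-c}$. Step 3 tests at most $mR$ sets containing a counterfeit, so the probability that it ever discards one is at most $mRq^{-r}\le Rm^{-c-1}=O(m^{-c})$.

Suppose that neither event occurs. A counterfeit not reported before the last round is then the only counterfeit in its set after the last split. So it is named and reported. ∎

**Query complexity.**

**Lemma 7** *If there are $d\le m$ counterfeits, FIND-COINS uses $O\big((d+t)\lambda\big)$ weighings with probability at least $1-e^{-t}$.*

**Proof** Since $\lceil\log_q n\rceil=O(\lambda)$, a round that splits $s$ sets costs $O\big((s+q^2)\lambda\big)$ weighings. Let $N$ be the number of splits, over all rounds, of sets containing a counterfeit. This counts every split except possibly the first. As $q^2R=O(m^{1/4}\log m)=O(t)$, the total cost is $O\big((N+t)\lambda\big)$.

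Call a split *useful* if the set has exactly one counterfeit, or if both parts receive a counterfeit. There are at most $d$ splits of the first kind, since the counterfeit is deleted in the same round. There are at most $d$ of the second kind, since each strictly refines a partition of the $d$ counterfeits.

Given the past, each of the $N$ splits is useful with probability at least $1/2$. Put $M=8(d+t)$. If $N\ge M$, then at most $2d\le M/4$ of the first $M$ splits are useful. Comparison with independent fair bits and the bound of Hoeffding (1963) give
$$\Pr[N\ge M]\le\Pr\big[\mathrm{Bin}(M,\tfrac12)\le M/4\big]\le e^{-M/8}\le e^{-t}.\qquad\blacksquare$$

**Proof of Theorem 2** Run FIND-COINS, and stop it if it is about to exceed the bound of Lemma 7 for $d=m$. That bound is $O(m\lambda)$. By Lemmas 6 and 7, the failure probability is $O(m^{-c})+e^{-t}=O(m^{-c})$. ∎

## 4. Graph Finding Algorithm

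Fix a vertex set $T$, and regard each vertex $u\notin T$ as a coin of weight $w(\{u\},T)$. The query $w(S,T)$ is then a weighing of $S$. Each counterfeit has its own edge into $T$, so there are at most $m$ counterfeits. Write COINS$(T)$ for a run of FIND-COINS on this instance, with $c+1$ in place of $c$.

Earlier algorithms also build graph finding on coin weighing (Choi, Kim and Oh, 2011; Kim, 2012). Random partitions and the separate treatment of high-degree vertices are likewise familiar devices. Here we learn the weight from each vertex to each random class. An edge $uv$ is then usually visible from both ends: $u$ sees the class of $v$, and $v$ sees the class of $u$. Few non-edges look like this. Cancellation is unlikely to hide an edge unless one of its ends sees many classes, and we can afford to examine such vertices individually.

Given a map $h:V\to\{1,\dots,t^2\}$, put $V_i=h^{-1}(i)$ and
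$$b(u,i)=\begin{cases}w(\{u\},V_i)&\text{if } i\ne h(u),\\ 0&\text{if } i=h(u).\end{cases}$$
A vertex $u$ is *busy* if $b(u,i)\ne0$ for at least $t$ values of $i$. A pair $\{u,v\}$ is a *candidate* if $b(u,h(v))\ne0$ and $b(v,h(u))\ne0$. Both notions depend only on $G$ and $h$.

> **procedure** FIND-EDGES
>
> Perform $3(c+1)$ independent trials of the following steps, and output all edges found, with their weights.
>
> 1. Choose $h$ uniformly at random. Find the table $b$ by running COINS$(V_i)$ for each $i$.
> 2. For each busy vertex $u$, find the edges at $u$ by running COINS$(\{u\})$.
> 3. If there are at most $2m$ candidates, query $w(\{u\},\{v\})$ for each candidate $\{u,v\}$. A non-zero answer gives an edge.

The procedure runs in polynomial time. Every edge it outputs has been queried alone, so its weight is correct.

**Error bound.** Say that $h$ *exposes* an edge if the edge has a busy end, or if it is a candidate and there are at most $2m$ candidates. A trial whose calls to COINS are correct finds every exposed edge.

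**Lemma 8** *A uniformly random $h$ exposes any given edge with probability at least $1-8/t$.*

**Proof** Let $uv$ be the edge. We first show that
$$\Pr\big[u\text{ is not busy and } b(u,h(v))=0\big]\le 2/t.\tag{1}$$
Fix $h$ on all vertices except $v$. This determines $z_i=w(\{u\},V_i\setminus\{v\})$ for every $i\ne h(u)$, and $b(u,i)=z_i$ unless $i=h(v)$. If more than $t$ of the $z_i$ are non-zero, then $u$ is busy whatever $h(v)$ is. Otherwise, except with probability at most $(t+1)/t^2\le2/t$, we have $h(v)\ne h(u)$ and $z_{h(v)}=0$. In that case $b(u,h(v))$ is the weight of $uv$, which is non-zero. This proves (1).

Apply (1) to both ends. With probability at least $1-4/t$, the edge has a busy end or is a candidate.

It remains to count the candidates. Suppose that a non-edge $\{x,y\}$ is a candidate. Then $h(x)\ne h(y)$, and there are edges $xy'$ and $yx'$ with
$$h(x')=h(x),\qquad h(y')=h(y).\tag{2}$$
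Since $xy$ is not an edge, $x'\ne x$ and $y'\ne y$. Hence all four vertices are distinct. There are at most $(2m)^2$ ways to choose two disjoint oriented edges $xy'$ and $yx'$, and each choice satisfies (2) with probability $t^{-4}$. So the expected number of non-edge candidates is at most $4m^2/t^4\le4m/t$. By Markov's inequality, there are more than $m$ of them with probability at most $4/t$. Otherwise there are at most $2m$ candidates in all. ∎

**Query complexity.**

**Lemma 9** *For every $h$, with probability $1-O(m^{-c})$, all calls to COINS in the trial are correct and the trial uses $O(m\lambda)$ queries.*

**Proof** The number of non-zero entries $b(u,i)$ for a given $u$ is at most the degree of $u$. So $b$ has at most $2m$ non-zero entries, and at most $2m/t\le2t^2$ vertices are busy. As long as no call errs, the trial therefore makes at most $3t^2$ calls. Those of step 1 have at most $2m$ counterfeits in total. So do those of step 2, because the degrees sum to at most $2m$.

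By Lemmas 6 and 7, each call errs or exceeds the bound of Lemma 7 with probability $O(m^{-c-1})$. Thus none does, with probability $1-O(m^{-c})$. Since $t^3\le 8m$, the number of queries is then
$$O\big((4m+3t^2\cdot t)\lambda\big)+2m=O(m\lambda).\qquad\blacksquare$$

**Proof of Theorem 1** Run FIND-EDGES, and stop any trial that is about to exceed the bound of Lemma 9. This uses $O(m\lambda)$ queries. By Lemma 8, the probability that some edge is exposed in no trial is at most
$$m\,(8/t)^{3(c+1)}=O(m^{-c}).$$
By Lemma 9, with probability $1-O(m^{-c})$ every trial finishes and finds all the edges it exposes. ∎

## References

R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. arXiv:0804.4666, 2008.

N. H. Bshouty. Optimal algorithms for the coin weighing problem with a spring scale. In *COLT*, 2009.

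N. H. Bshouty and H. Mazzawi. On parity check (0,1)-matrix over $\mathbb Z_p$. In *SODA*, pages 1383–1394, 2011.

D. G. Cantor and W. H. Mills. Determination of a subset from certain combinatorial properties. *Canadian Journal of Mathematics*, 18:42–48, 1966.

J. Capetanakis. Tree algorithms for packet broadcast channels. *IEEE Transactions on Information Theory*, 25(5):505–515, 1979.

S. S. Choi. Polynomial time optimal query algorithms for finding graphs with arbitrary real weights. In *COLT*, PMLR 30:797–818, 2013.

S. S. Choi and J. H. Kim. Optimal query complexity bounds for finding graphs. *Artificial Intelligence*, 174(9–10):551–569, 2010.

S. S. Choi, J. H. Kim, and J. Oh. Randomized polynomial time algorithms for finding weighted graphs with optimal additive query complexity. Manuscript, 2011. Cited as described in Choi (2013).

Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran. Adaptive sparse Möbius transforms for learning polynomials. arXiv:2602.06246, 2026.

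R. Freivalds. Probabilistic machines can use less running time. In *IFIP Congress*, pages 839–842, 1977.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory*, 10(4):363–377, 1964.

J. H. Kim. Finding weighted graphs by combinatorial search. arXiv:1201.3793, 2012.

B. Lindström. On a combinatorial problem in number theory. *Canadian Mathematical Bulletin*, 8(4):477–490, 1965.

A. Martinsson. Optimal schemes for combinatorial query problems with integer feedback. arXiv:2203.09496, 2022.

H. Mazzawi. Optimally reconstructing weighted graphs using queries. In *SODA*, pages 608–615, 2010.

B. Tsybakov and V. Mikhailov. Free synchronous packet access in a broadcast channel with feedback. *Problemy Peredachi Informatsii*, 14(4), 1978.

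## Appendix A. Proof of Theorem 3

Write
$$f(x)=\hat f_\emptyset+\sum_i\hat f_i\,(1-2x_i)+\sum_{i<j}\hat f_{ij}\,(1-2x_i)(1-2x_j),$$
and put $\hat f_{ji}=\hat f_{ij}$. Let $f(S)$ be the value of $f$ at the indicator vector of $S$. For disjoint $S$ and $T$,
$$f(S\cup T)-f(S)-f(T)+f(\emptyset)=4\sum_{i\in S,\ j\in T}\hat f_{ij}.$$
So four evaluations answer a cross-additive query on the graph with weights $\hat f_{ij}$, and Theorem 1 finds these coefficients.

Subtract their terms from $f$ to obtain a function $g$. Then $g(\emptyset)-g(S)=2\sum_{i\in S}\hat f_i$, so Theorem 2 finds the $\hat f_i$. Finally, $\hat f_\emptyset=g(\emptyset)-\sum_i\hat f_i$. ∎

## Appendix B. Bounded $m$

When $m$ is bounded, the usual randomized binary search (see Kim, 2012, for coins) gives error $O(n^{-c})$ with $O(\log n)$ queries. The theorems above do not depend on this remark.

Subtract the edges already found from all answers, and query $w(S,V\setminus S)$ for a uniformly random $S$. Suppose that an edge $uv$ remains, and fix the sides of all other vertices. The four placements of $u$ and $v$ give answers whose alternating sum is, up to sign, twice the weight of $uv$. So the answer is non-zero with probability at least $1/4$, and $O(\log n)$ attempts produce a non-zero answer except with probability $n^{-c}$.

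Now repeatedly halve the first set, and then the second, always keeping a half with a non-zero answer. This isolates a new edge in at most $2\lceil\log n\rceil$ queries. Repeating the search $m$ times finds the graph. Coin weighing is the special case of a star with a known centre.
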